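# Support Consistency of Partitioned Ratio Estimation via Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Liu, Suzuki and Sugiyama on recovering the sparse factorization of a partitioned ratio. First, the estimation error is split into two parts that are orthogonal for the Fisher information. Two inequalities for the objective then locate its minimizer, without a restricted problem, subgradients or a dual witness. Second, we show that an upper bound on the regularization parameter, which the original proof uses but the printed statement omits, cannot be dropped. Our range of parameters extends beyond that bound. Third, a small change to the argument makes the smoothness assumption unnecessary.

## 1 Introduction

A Markov random field (MRF) describes the interactions among random variables by a graph. When the variables come in two groups, the links between the groups are often the only part of interest. Liu, Suzuki and Sugiyama (2015), cited below as LSS, proposed to learn these links from the *partitioned ratio* $p(x)/(p(x_1)p(x_2))$. Their main theorem (Theorem 4) says that a group-lasso estimator finds the $d$ pairwise factors of this ratio, among $m$ variables, from $O(d^2\log m)$ samples.

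Their proof follows the primal-dual witness method [Wainwright (2009); Ravikumar et al. (2010)], as do the general treatments of Lee et al. (2015) and Li et al. (2015). One solves a second problem restricted to the true support and bounds its error. One then completes this solution to a primal-dual pair and proves strict dual feasibility. Finally, one shows that the dual vector constrains every solution of the original problem.

Can the support be read from the objective itself? We show that it can. Write the error as $u+v$, where $u$ lies on the true support and $v$ is Fisher-orthogonal to all vectors on that support. For small $u$, deleting a nonzero $v$ strictly lowers the objective, *however large $v$ is*. A quadratic lower bound in $u$ then finishes the proof. Both inequalities come from one Taylor estimate.

Section 2 sets up the model and Section 3 recalls the estimator. Section 4 states the results, and Section 5 compares the argument with earlier ones. The proofs are in Section 7, after the references. Sections 7.1 and 7.2 contain the whole proof of the main theorem.

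## 2 Background

### 2.1 Background and Motivation

LSS relate the factors of the partitioned ratio to subgraphs, called bridges, that join the two groups. In a pairwise model, finding these factors means finding the nonzero blocks of a parameter vector. Only this last problem concerns us, so no factorization theorem is needed.

### 2.2 Definitions

Let $x=(x_1,x_2)\in\mathbb R^m$ have density or mass function $p(x)$, with group marginals $p(x_1)$ and $p(x_2)$. Each of the $q=\binom m2$ pairs $t$ of variables has a feature vector $f_t(x)\in\mathbb R^b$ and a parameter $\theta_t\in\mathbb R^b$. Stacking them gives $f(x),\theta\in\mathbb R^{bq}$.

**Definition 1 (Pairwise Ratio Model).** The model is $\bar g(x;\theta)/N(\theta)$, where
$$\bar g(x;\theta)=\exp\langle\theta,f(x)\rangle,\qquad N(\theta)=\int p(x_1)p(x_2)\,\bar g(x;\theta)\,dx .$$

We write $\|\cdot\|$ for the Euclidean norm and put
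$$|a|_1=\sum_t\|a_t\|,\qquad |a|_\infty=\max_t\|a_t\|.$$
Thus $|\langle a,a'\rangle|\le|a|_\infty|a'|_1$.

## 3 Algorithm

Let $x^{(1)},\dots,x^{(n)}$, $n\ge2$, be independent samples from $p$. For $i\ne j$, the permuted sample $x^{[i,j]}=(x_1^{(i)},x_2^{(j)})$ has law $p(x_1)p(x_2)$. Write $\operatorname{avg}_{i\ne j}$ for the average over these $n(n-1)$ ordered pairs. The negative log-likelihood, normalized as in the proofs of LSS, is
$$\ell(\theta)=-\frac1n\sum_{i=1}^n\langle\theta,f(x^{(i)})\rangle+\log\operatorname{avg}_{i\ne j}\bar g(x^{[i,j]};\theta).$$
For a regularization parameter $\lambda=\lambda_n>0$, the estimator is
$$\hat\theta\in\arg\min_\theta\ \ell(\theta)+\lambda|\theta|_1. \tag{1}$$

Let $\hat E_\theta$ be the average over the permuted samples with weights proportional to $\bar g(x^{[i,j]};\theta)$, and let $\widehat{\operatorname{Cov}}_\theta$ be the corresponding covariance. Differentiation gives
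$$\nabla\ell(\theta)=\hat E_\theta f-\frac1n\sum_i f(x^{(i)}),\qquad \nabla^2\ell(\theta)=\widehat{\operatorname{Cov}}_\theta(f). \tag{2}$$
Hence $\ell$ is convex. Since the weights are positive, the kernel of $\nabla^2\ell(\theta)$ consists of those $a$ for which $\langle a,f\rangle$ is constant on the permuted samples. In particular, this kernel does not depend on $\theta$.

## 4 Support Consistency

### 4.1 Notations

Let $\theta^*$ be the true parameter, $S=\{t:\theta_t^*\ne0\}$ its support, and $d=|S|$. The support of $\hat\theta$ is $\hat S$. Put
$$w=\nabla\ell(\theta^*),\qquad \mathcal I=\nabla^2\ell(\theta^*).$$
Subscripts select blocks of vectors and matrices.

### 4.2 Assumptions

These are the five assumptions of LSS.

**Assumption 1 (Dependency).** All eigenvalues of $\mathcal I_{SS}$ are at least $\Lambda_{\min}>0$.

**Assumption 2 (Incoherence).** For some $\alpha\in(0,1]$ and every $t\in S^c$, the absolute values of the entries of $\mathcal I_{tS}\mathcal I_{SS}^{-1}$ sum to at most $1-\alpha$.

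**Assumption 3 (Smoothness).** For every $t$ and every $\|\delta\|<\|\theta^*\|$, the tensor $\nabla_{\theta_t}\nabla^2\ell(\theta^*+\delta)$ has spectral norm at most $\Lambda_{\max}$.

**Assumption 4 (Correct Model).** $p(x)=p(x_1)p(x_2)\,\bar g(x;\theta^*)/N(\theta^*)$.

**Assumption 5 (Bounded Ratio).** Every scalar coordinate of $f$ is bounded in absolute value by $f_{\max}$, and $0<\bar g_{\min}\le\bar g(x;\theta^*)\le\bar g_{\max}$. We put $\rho=\bar g_{\max}/\bar g_{\min}$.

Assumptions 1–3 are conditions on the observed sample. Accordingly, "with probability at least $1-\varepsilon$" means that the event on which the assumptions hold and the conclusion fails has probability at most $\varepsilon$.

### 4.3 Sufficient Conditions for Successful Bridge Recovery

Set $\gamma=\alpha/(2-\alpha)\in(0,1]$ and
$$M_1=6b\rho^2f_{\max}^2,\qquad K_1=\frac{\gamma^2}{144M_1},\qquad K_2=4b,\qquad L=M_1\Big(\frac{384\Lambda_{\max}}{\gamma^2\Lambda_{\min}^2}\Big)^2 .$$

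**Theorem 1.** *Let Assumptions 1–5 hold, and let $\min_{t\in S}\|\theta_t^*\|>4\sqrt d\,\lambda/\Lambda_{\min}$. Let $\lambda$ lie in the range*
$$\frac{12}{\gamma}\sqrt{\frac{M_1\log q}{n}}\ \le\ \lambda\ \le\ \frac{\gamma\Lambda_{\min}^2}{32\,d\,\Lambda_{\max}}, \tag{3}$$
*which is nonempty exactly when $n\ge Ld^2\log q$. Then, with probability at least $1-K_2\exp(-K_1\lambda^2n)$:*

- ***Unique Solution:*** *problem (1) has exactly one solution $\hat\theta$.*
- ***Successful Bridge Recovery:*** *$\hat S=S$ and $\hat S^c=S^c$.*
- ***Error Bound:*** *$\|\hat\theta-\theta^*\|\le3\sqrt d\,\lambda/\Lambda_{\min}$.*

**Remarks.** This is Theorem 4 of LSS with explicit constants, and with 4 in place of 10 in the signal condition. Taking $\lambda$ to be $\kappa\ge1$ times the left side of (3) requires only $n\ge\kappa^2Ld^2\log q$. The pair structure enters only through the number $q$ of blocks, so the proof also covers the model with $q=(m^2+m)/2$ in Liu et al. (2016).

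The printed statement in LSS displays only the lower bound in (3). Its proof (Lemma 4 and Section 9.6 there) also imposes
$$\lambda\le\frac{\gamma\Lambda_{\min}^2}{400\,d\,\Lambda_{\max}},$$
which is more restrictive than our upper bound. Some such condition must be part of the theorem.

**Proposition 1.** *There are a fixed model and a fixed $\lambda>0$, satisfying $\min_{t\in S}\|\theta^*_t\|\ge10\sqrt d\,\lambda/\Lambda_{\min}$, such that almost surely, for all large $n$, Assumptions 1–5 hold and no solution of (1) has support $S$.*

The smoothness assumption, on the other hand, can be removed without changing the order of the sample size.

**Proposition 2.** *Theorem 1 holds without Assumption 3 if $\Lambda_{\max}$ is replaced by $2\sqrt b\,f_{\max}\Lambda_{\min}$ in (3) and in $L$.*

## 5 Related Works

Among witness proofs, the closest is that of Li et al. (2015). Like us, they need smoothness only along the true support, and they have an upper bound on $\lambda$ of the form (3). Their argument passes through a restricted estimator and the optimality conditions of two problems, as does that of Lee et al. (2015).

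Our splitting is the anti-projection that van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2) apply to the optimality equations of the least-squares lasso. Van de Geer and Müller (2012) treat quasi-likelihood losses, again through optimality equations. For a nonquadratic loss, those equations can be linearized only after a minimizer has been located by a separate argument. Here the splitting is applied to the objective before any minimizer is chosen. Convexity then handles all directions off the support, so the same two inequalities give existence, the error bound and the absence of false positives. Existence is not automatic for density ratio losses [Banzato et al. (2025)].

Comparing objective values also has precedents. Fan and Li (2001, Lemma 1) set the inactive coordinates to zero in an asymptotic analysis of nonconcave penalties. Tropp (2006, Lemma 6) perturbs a restricted least-squares minimizer. Inequality (4) below is a null space property in the sense of Cohen et al. (2009). Confining a minimizer by positivity on a boundary is a standard device, used by Rothman et al. (2008), Ravikumar et al. (2010) and LSS. We apply it to a cylinder instead of a ball.

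Lemma 1 shortens the use of Hoeffding's inequality in LSS: after centering the features, the normalizer needs no concentration bound. Proposition 2 follows the idea of Bach (2010) that bounded features allow a loss to control its own Taylor remainder.

## 6 Conclusion

Support consistency for the partitioned ratio follows from one concentration bound and two inequalities for the objective. Incoherence makes the penalty outweigh any gain in likelihood along Fisher-orthogonal directions, and curvature controls the directions that remain.

## 7 Proof of Theorem, Lemma and Propositions

### 7.1 The Proof of the Main Theorem

By Lemma 1 below, $|w|_\infty\le\gamma\lambda/4$ with the required probability. Fix a sample for which this bound and the assumptions hold. Solving (1) amounts to minimizing the convex function
$$F(\delta)=\ell(\theta^*+\delta)-\ell(\theta^*)+\lambda\big(|\theta^*+\delta|_1-|\theta^*|_1\big),\qquad F(0)=0 .$$

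**The splitting.** Since $\mathcal I_{SS}$ is invertible, $\mathbb R^{bq}=U\oplus V$, where
$$U=\{u:u_{S^c}=0\},\qquad V=\{v:(\mathcal Iv)_S=0\}.$$
For $u\in U$ and $v\in V$ we have $\langle\mathcal Iu,v\rangle=0$. Moreover $v_S=-\sum_{t\in S^c}(\mathcal I_{tS}\mathcal I_{SS}^{-1})^\top v_t$, so Assumption 2 gives $|v_S|_1\le(1-\alpha)|v_{S^c}|_1$. Therefore
$$|v_{S^c}|_1-|v_S|_1\ \ge\ \alpha|v_{S^c}|_1\ \ge\ \gamma|v|_1. \tag{4}$$

**The Taylor estimate.** Put $r=4\sqrt d\,\lambda/\Lambda_{\min}$ and $C=\{u\in U:\|u\|\le r\}$. The signal condition gives $r<\|\theta^*\|$. By Assumption 3 and the upper bound in (3),
$$|\nabla\ell(\theta^*+u)-\mathcal Iu|_\infty\le|w|_\infty+\tfrac12\Lambda_{\max}r^2\le\tfrac12\gamma\lambda\qquad(u\in C). \tag{5}$$
(If $d=0$, then $C=\{0\}$, (5) is immediate, and (6) below already proves the theorem. So assume $d\ge1$.)

**The two inequalities.** Let $u\in C$ and let $v\in V$ be arbitrary. Convexity, orthogonality and (5) give
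$$\ell(\theta^*+u+v)-\ell(\theta^*+u)\ \ge\ \langle\nabla\ell(\theta^*+u)-\mathcal Iu,\,v\rangle\ \ge\ -\tfrac12\gamma\lambda|v|_1 .$$
Since $\theta^*+u$ vanishes off $S$, adding $v$ raises the penalty by at least $\lambda(|v_{S^c}|_1-|v_S|_1)$. Hence, by (4),
$$F(u+v)\ \ge\ F(u)+\tfrac12\gamma\lambda|v|_1. \tag{6}$$
Next, apply (5) in $\ell(\theta^*+u)-\ell(\theta^*)=\int_0^1\langle\nabla\ell(\theta^*+su),u\rangle\,ds$. With Assumption 1, $\gamma\le1$ and $|u|_1\le\sqrt d\,\|u\|$, this gives
$$F(u)\ \ge\ \tfrac12\langle\mathcal Iu,u\rangle-\tfrac32\lambda|u|_1\ \ge\ \tfrac12\Lambda_{\min}\|u\|\big(\|u\|-\tfrac34r\big). \tag{7}$$

**The minimizer.** Let $\partial C$ be the boundary of $C$ in $U$. By (7), $F>0$ on $\partial C$, and then by (6), $F>0$ on $\partial C+V$. The closed convex set $\{F\le0\}$ contains $0$ and misses $\partial C+V$, so it lies inside the cylinder $C+V$. There (6) bounds $v$, because $F$ is bounded below on $C$. So $\{F\le0\}$ is compact and $F$ attains its minimum.

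Every minimizer $u+v$ has $v=0$ by (6), and $\|u\|\le\frac34r$ by (7). This proves $\hat S\subseteq S$ and the error bound. Since $\|\theta_t^*\|>r$ for $t\in S$, it also proves $\hat S=S$.

Finally, the kernel of $\nabla^2\ell(\theta)$ does not depend on $\theta$, and by Assumption 1 it meets $U$ only in $0$. Thus $F$ is strictly convex on $U$, and the minimizer is unique. $\square$

### 7.2 Lemma 1

**Lemma 1.** *Under Assumptions 4 and 5 and the lower bound in (3),*
$$P\big(|w|_\infty>\gamma\lambda/4\big)\le K_2\exp(-K_1\lambda^2n).$$

*Proof.* We use the inequality of Hoeffding (1963, Section 5) for U-statistics. If $W=\operatorname{avg}_{i\ne j}h(x^{(i)},x^{(j)})$ and $h$ takes values in an interval of length $R$, then
$$P(|W-EW|\ge s)\le2\exp\big(-2\lfloor n/2\rfloor s^2/R^2\big).$$

Fix a scalar coordinate $\psi$ of $f$, and let $\mu$ be its mean under $p$. Put $G=\bar g(\cdot\,;\theta^*)/\bar g_{\min}$, so that $1\le G\le\rho$. Define
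$$W=\operatorname{avg}_{i\ne j}G(x^{[i,j]})\big(\psi(x^{[i,j]})-\mu\big),\qquad W'=\operatorname{avg}_{i\ne j}\big(\psi(x^{(i)})-\mu\big).$$
By (2), the corresponding coordinate of $w$ is $W/\operatorname{avg}_{i\ne j}G(x^{[i,j]})-W'$. Its absolute value is at most $|W|+|W'|$.

Clearly $EW'=0$, and Assumption 4 gives
$$EW=\frac{N(\theta^*)}{\bar g_{\min}}\int p(x)\,(\psi(x)-\mu)\,dx=0.$$
Both kernels lie in $[-\rho(f_{\max}+\mu),\ \rho(f_{\max}-\mu)]$, an interval of length $2\rho f_{\max}$.

If all $2bq$ of these statistics are at most $s=\gamma\lambda/(8\sqrt b)$ in absolute value, then $|w|_\infty\le\gamma\lambda/4$. Since $\lfloor n/2\rfloor\ge n/3$, this fails with probability at most
$$4bq\exp\Big(-\frac{\gamma^2\lambda^2n}{64M_1}\Big)\le K_2\,q\exp(-2K_1\lambda^2n).$$
The lower bound in (3) says precisely that $q\le\exp(K_1\lambda^2n)$. $\square$

### 7.3 Proposition 1

**The model.** Let $X_1$ be uniform on $\{-2,\dots,2\}$, let $P(X_2=y\mid X_1)=(1+yX_1/3)/2$ for $y=\pm1$, and let $X_3$ be an independent fair coin. Then $X_2$ is uniform. For the partition $\{1\},\{2,3\}$, the partitioned ratio is $e^Y$, where $Y=\log(1+X_1X_2/3)$.

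Since $|X_1|$ takes three values, there is a nonzero function $Z$ of $|X_1|$ with $EZ=E[YZ]=0$. Take $b=1$ and
$$(f_{12},f_{13},f_{23})=(Y,AZ,0),\qquad\theta^*=(1,0,0),$$
with $A>0$ chosen below. After the three variables are relabelled to have disjoint ranges, these features come from a single bivariate function, as in LSS.

Assumptions 4 and 5 hold. So does Assumption 3, because the third derivatives of $\ell$ are central moments of bounded features. Almost surely, $\mathcal I$ tends to the covariance matrix of $f$ under $p$, which is diagonal. So Assumptions 1 and 2 hold for all large $n$, with $\Lambda_{\min}=\operatorname{Var}(Y)/2$ and $\alpha=1/2$.

**The choice of $\lambda$ and $A$.** The empirical frequencies converge. Hence, almost surely and locally uniformly in $s$,
$$\nabla\ell(1+s,0,0)\to\big(a(s),\,Ac(s),\,0\big),\qquad a(s)=\frac{E[Ye^{sY}]}{E[e^{sY}]}-EY,\quad c(s)=\frac{E[Ze^{sY}]}{E[e^{sY}]}.$$
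The function $a$ is continuous and strictly increasing, with $a(0)=0$. Since $Y$ determines $|X_1|$, the numerator of $c$ is a nontrivial combination of distinct exponentials, so its zeros are isolated. We can therefore choose $s_0\in(-1,0)$ with $c(s_0)\ne0$ and
$$0<\lambda:=-a(s_0)\le\Lambda_{\min}/10.$$
The signal condition then holds. Choose $A>\lambda/|c(s_0)|$.

**The failure.** Suppose that (1) had solutions $(1+s_n,0,0)$ for infinitely many $n$. On this line, the convex objectives converge to a strictly convex function that is minimized at $s_0$, so $s_n\to s_0$. Minimality in $\theta_{13}$ requires $|\partial_{\theta_{13}}\ell(1+s_n,0,0)|\le\lambda$. But the left side tends to $A|c(s_0)|>\lambda$, a contradiction. $\square$

### 7.4 Proposition 2

Assumption 3 was used only in (5). Put $B=\sqrt b\,f_{\max}$, $\hat E=\hat E_{\theta^*}$ and $\varphi=f-\hat Ef$, so that $|\varphi|_\infty\le2B$. Define
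$$D(u)=\ell(\theta^*+u)-\ell(\theta^*)-\langle w,u\rangle=\log\hat Ee^{\langle u,\varphi\rangle},\qquad h=\langle u,\varphi\rangle-D(u).$$
By (2),
$$\nabla\ell(\theta^*+u)-w-\mathcal Iu=\hat E\big[\varphi\,(e^h-1-h)\big].$$
The factor $e^h-1-h$ is nonnegative and has mean $D(u)$. So the right side has $|\cdot|_\infty$-norm at most $2BD(u)$.

Now replace $C$ by
$$C'=\{u\in C:D(u)\le2\lambda\sqrt d\,r\},$$
a compact convex neighbourhood of $0$ in $U$. The new upper bound on $\lambda$ reads $\lambda\le\gamma\Lambda_{\min}/(64Bd)$. On $C'$ it gives $2BD(u)\le16Bd\lambda^2/\Lambda_{\min}\le\gamma\lambda/4$. Thus the bound $\frac12\gamma\lambda$ in (5) holds on $C'$, and so do (6) and (7).

At a boundary point $u$ of $C'$, either $\|u\|=r$ or $D(u)=2\lambda\sqrt d\,r$. In the first case $F(u)>0$ by (7). In the second,
$$F(u)\ \ge\ D(u)-(|w|_\infty+\lambda)|u|_1\ \ge\ \big(2-\tfrac54\big)\lambda\sqrt d\,r>0 .$$
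So $F>0$ on $\partial C'$, and the last step of Section 7.1 applies with $C'$ in place of $C$. $\square$
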